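\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\ind}{\mathbf1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\tr}{tr}

\title{Linear Bandits with Switching Costs: From $\sqrt T$ to $T^{2/3}$ Regret}
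\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the minimax regret of adversarial linear bandits with unit switching costs grows with the horizon~$T$, for every convex body of actions with the origin in its interior. If~$\rho$ is the modulus of smoothness of the support function of the body, the regret is
\begin{equation*}
 \widetilde\Theta\Bigl(\min_{0<\eps\le1}\bigl\{T\rho(\eps)+\eps^{-2}\bigr\}\Bigr)\,.
\end{equation*}
Thus bandit feedback and switching costs together do not force~$T^{2/3}$ regret, and blocking can lose a polynomial factor. On the Euclidean ball we also determine the dependence on the dimension~$d$: the regret is $\widetilde\Theta(\min\{T,d^{1/3}T^{2/3},d^{3/4}\sqrt T\})$. On the $\ell_p$ ball with~$2<p<\infty$ it is $\Theta(T^{(2p-2)/(3p-2)})$, so every exponent between~$1/2$ and~$2/3$ occurs. Our learner explores with two opposite actions and chooses between them so that the gain from exploring cancels the entire second moment of its estimator. The lower bound hides the signal in the phase of a multiscale Gaussian process. The same rates hold for policy regret against adversaries with bounded memory.
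\end{abstract}

\section{Introduction}\label{sec:introduction}
A learner with bandit feedback finds out about another action by moving to it. When each move has a price, this makes learning harder. For finitely many arms the effect is well understood. Switching costs leave the regret of order~$\sqrt T$ under full information~\cite{kv05,gvw}, but raise it to about~$T^{2/3}$ under bandit feedback~\cite{ddkp}. Many decisions, such as the settings of a controller or the positions in a portfolio, range over a continuum, and the basic model for them is the linear bandit. We ask what switching costs do in this model, against an oblivious adversary.

Let~$d\ge2$, and let~$\K\subset\R^d$ be compact and convex, with the origin in its interior. Write
\begin{equation*}
 h(g)=\max_{a\in\K}\ip ga,\qquad \|g\|=\max\{h(g),h(-g)\}\,.
\end{equation*}
The adversary fixes gain vectors~$g=(g_1,\ldots,g_T)$ with~$\|g_t\|\le1$. This is the usual requirement that all gains, or equivalently all losses, lie in~$[-1,1]$. In round~$t$, a randomized learner~$\mathcal A$ plays~$A_t\in\K$ and observes only~$\ip{g_t}{A_t}$. Its regret, its number of switches, and the minimax value are
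\begin{align}
 R_T(\mathcal A,g)&=h\Bigl(\sum_{t=1}^Tg_t\Bigr)-\E\sum_{t=1}^T\ip{g_t}{A_t},
 \qquad S_T(\mathcal A,g)=\E\sum_{t=2}^T\ind_{\{A_t\ne A_{t-1}\}},\label{eq:regret}\\
 \V_T(\K)&=\inf_{\mathcal A}\sup_g\bigl(R_T(\mathcal A,g)+S_T(\mathcal A,g)\bigr)\,.\label{eq:value}
\end{align}

Without switching costs, regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ is attainable on every body~\cite{dhk,ahr,bck}. Holding each action for a block of rounds turns this into a bound of~$\widetilde O(T^{2/3})$ on~$\V_T(\K)$~\cite{adt}. To our knowledge, no smaller exponent was known for any body in dimension two or more. For~$K$ arms with losses in~$[0,1]$, the exponent~$2/3$ is optimal by the theorem of Dekel, Ding, Koren and Peres~\cite{ddkp}, and Gan~\cite{gan} recently showed that the minimax value is
\begin{equation}\label{eq:gan}
 \Theta\bigl(\min\{T,\,K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)\}\bigr)\,.
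\end{equation}

We show that for linear bandits the exponent depends on the shape of~$\K$, through the classical \emph{modulus of smoothness} of~$h$:
\begin{equation}\label{eq:modulus}
 \rho(s)=\max\left\{\frac{h(\theta+sv)+h(\theta-sv)}2-1:\ h(\theta)=1,\ \|v\|\le1\right\}\qquad(s\ge0)\,.
\end{equation}
This is the largest regret per round caused by not knowing the sign of a perturbation of relative size~$s$. For small~$s$, it is of order~$s^2$ for the Euclidean ball and of order~$s$ for a polytope. Let~$\nu\ge1$ be the least number with~$-\K\subseteq\nu\K$. Throughout,~$c$ and~$C$ denote positive constants that depend only on~$\nu$. They are universal for symmetric bodies.

\begin{theorem}\label{thm:main}
For every~$\K$ as above and every~$T\ge1$,
\begin{equation}\label{eq:main}
 \frac{c\,G_T}{\log(2T)}\le\V_T(\K)\le Cd^{3/2}\sqrt{\log(2T)}\;G_T,
 \qquad G_T=\min_{0<\eps\le1}\bigl\{T\rho(\eps)+\eps^{-2}\bigr\}\,.
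\end{equation}
Moreover, with implied constants depending on~$\K$, the following hold as~$T\to\infty$.
\begin{enumerate}
\item[(a)] If~$\rho(s)=O(s^2)$ as~$s\to0$, then~$\V_T(\K)$ is~$\Omega(\sqrt T)$ and~$O(\sqrt{T\log T})$.
\item[(b)] If~$\rho(s)=\Theta(s^q)$ as~$s\to0$, where~$1<q<2$, then~$\V_T(\K)=\Theta(T^{2/(2+q)})$.
\item[(c)] If~$\K$ is a polytope, then~$\V_T(\K)=\Theta((T/\log T)^{2/3})$.
\end{enumerate}
\end{theorem}

The upper bound in~(c) is~\eqref{eq:gan} applied to the vertices. All other bounds are proved here. For the unit ball of~$\ell_p^d$ with~$1<p<\infty$, the modulus is of order~$s^{\min\{2,p/(p-1)\}}$~\cite[Section~1.e]{lt}. In fixed dimension we obtain the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 &$1<p\le2$&$2<p<\infty$&$p\in\{1,\infty\}$\\\hline
 $\V_T$&$\widetilde\Theta(\sqrt T)$&$\Theta\bigl(T^{(2p-2)/(3p-2)}\bigr)$&$\Theta\bigl((T/\log T)^{2/3}\bigr)$
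\end{tabular}
\end{center}
For the Euclidean unit ball~$B_2^d$ we also find the dependence on the dimension.

\begin{theorem}\label{thm:ball}
For all~$d\ge2$ and~$T\ge1$,
\begin{equation}\label{eq:ball}
 \frac{c\,H_{T,d}}{\log^{1/2}(dT)}\le\V_T(B_2^d)\le CH_{T,d}\log^{3/4}(dT),
 \qquad H_{T,d}=\min\bigl\{T,\ d^{1/3}T^{2/3},\ d^{3/4}\sqrt T\bigr\}\,.
\end{equation}
\end{theorem}

\paragraph{Curvature removes the $T^{2/3}$ barrier.}
The learner in Theorem~\ref{thm:ball} sees one number per round and pays in full for every change of action, however small. Its total cost nevertheless has the same exponent in~$T$ as when switching is free. Gan showed that blocking is suboptimal by a logarithmic factor for finitely many arms. On curved action sets it is suboptimal by a power of~$T$, and~\eqref{eq:main} identifies that power. The conclusion extends to policy regret against any adversary with bounded memory (Corollary~\ref{cor:memory}).

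Our starting point is Gan's detour, a change of action at a random time whose probability depends on the latest observation. We make the detour from an exploratory action to its negative. The expected gain then pays for the whole second moment of the estimator. The geometry of~$\K$ enters only through the choice of a regularizer. The algorithm and its analysis are in Section~\ref{sec:upper}.

The lower bounds are in Section~\ref{sec:lower}. They use multiscale noise as in~\cite{ddkp}. Here the noise cannot be added equally to all actions, and the gains cannot be clipped one action at a time. We instead let it vary the length of the gain vector along a sinusoid, so that the hidden signal appears as a phase shift.

\section{Related work}\label{sec:related}

\paragraph{Bandits with switching costs.}
The blocking reduction is due to Arora, Dekel and Tewari~\cite{adt}, who used it to bound policy regret. Cesa-Bianchi, Dekel and Shamir~\cite{cds} introduced a random walk common to all arms as a way to hide the best one. The multiscale walk of~\cite{ddkp} made this possible with bounded losses. Gan~\cite{gan} removed the remaining logarithmic gap. In that work, detours cancel the part of the estimator's second moment caused by differences between arms. The part caused by their common component remains, and it determines the rate.

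Other extensions concern switching budgets~\cite{at}, metric movement costs~\cite{klm}, and combinatorial action sets~\cite{dt}, where the exponent is again~$2/3$. Closest in spirit to our classification is the work of Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco and Koren~\cite{graphs}. They determine which feedback graphs on finitely many actions retain~$\sqrt T$ regret under switching costs. They vary the feedback, whereas we keep bandit feedback and vary the action set. Under full information, square-root bounds with switching costs are known for linear and convex losses~\cite{kv05,gvw,sk}.

\paragraph{Curved action sets.}
Bubeck, Cesa-Bianchi and Kakade~\cite{bck} proved regret~$O(\sqrt{dT\log T})$ on the Euclidean ball without switching costs. Their learner explores with probability equal to its distance from the boundary, and we use the same division between exploration and exploitation. Extensions to other curved sets appear in~\cite{bcl,krdp}. In those results curvature improves the dependence on the dimension. It also accelerates following the leader when the average loss vector stays away from zero~\cite{hlgs}, and it makes phased exploration effective in stochastic linear bandits~\cite{rt}. The properties of~$\rho$ that we need are classical for norms~\cite{figiel,lt}.

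\section{The upper bound}\label{sec:upper}
The quantities~$\V_T$,~$\rho$ and~$\nu$ are invariant under invertible linear maps. By John's theorem applied to~$\K\cap(-\K)$, we may assume in this section that
\begin{equation}\label{up:john}
 B_2^d\subseteq\K\subseteq\nu\sqrt d\,B_2^d,
 \qquad\text{so that}\qquad |g|\le\|g\|\le\nu\sqrt d\,|g|\,.
\end{equation}
Here~$|\cdot|$ is the Euclidean norm.

\subsection{Key ideas}

\paragraph{Opposite actions.}
Suppose that the learner explores by holding a random unit vector~$u$ during a window~$I$ of~$m$ rounds. It observes~$Y_t=\ip{g_t}u$ and builds an estimate from~$W=\sum_{t\in I}Y_t$. Its regret bound then contains a multiple of~$W^2$. This can be of order~$m^2$, whereas fresh randomness in every round would give a second moment of order~$m$. The difference is the source of the exponent~$2/3$.

The action~$-u$ reveals the same numbers~$Y_t$ as~$u$, and it has the opposite gain. Choose a uniform round~$\tau\in I$, and afterwards play~$\pm u$ with a sign of mean~$Y_\tau$. The expected gain after~$\tau$ is
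\begin{equation*}
 \frac1m\sum_{s<t}Y_sY_t=\frac{W^2}{2m}-\frac1{2m}\sum_tY_t^2\ge\frac{W^2}{2m}-\frac12\,.
\end{equation*}
One additional switch therefore earns a multiple of~$W^2$ without changing the estimate.

\paragraph{The role of curvature.}
If the learner wants its mean action to lie at distance~$\gamma$ from the boundary, it can explore only for a fraction~$\gamma$ of the time. The gain above is then sufficient if the regularizer is strongly convex there with parameter proportional to~$1/\gamma$, in every direction. Along a flat face this forces the regularizer to have range of order~$1/\gamma$. On the Euclidean ball, range~$O(\log(1/\gamma))$ is enough. We construct such a regularizer for every body and bound its range in terms of~$\rho$.

\subsection{The algorithm}

\paragraph{Block routine.}
Let~$B\le T$ be a power of two. Split the horizon into~$Q=\lceil T/B\rceil$ blocks of length~$B$, completing the last one with zero gain vectors. Put
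\begin{equation*}
 \Gamma_B=\{1,\tfrac12,\ldots,\tfrac1B\},\qquad
 \beta=\max\Bigl\{1,\sqrt{d/(2\log(dT))}\Bigr\}\le\sqrt d\,,
\end{equation*}
and let~$\clip$ denote truncation to~$[-1,1]$. The routine receives an exploration rate~$\gamma\in\Gamma_B$ and a point~$x\in(1-\gamma)\K$.

\begin{algorithm}[H]
\caption{A block with one exploration window}\label{alg:block}
\begin{algorithmic}[1]
\Require $\gamma\in\Gamma_B$ and $x\in(1-\gamma)\K$
\State Split the block into $1/\gamma$ windows of length $m=\gamma B$, and choose one window $I$ uniformly
\State Draw $\tau$ uniformly from $I$ and, independently, $u$ uniformly from $\{-d^{-1/2},d^{-1/2}\}^d$
\For{each round $t$ of the block}
 \If{$t\notin I$} play $x/(1-\gamma)$
 \ElsIf{$t\le\tau$} play $u$ and record $Y_t=\ip{g_t}u$
 \Else{} play $\varsigma u$ and record $Y_t=\varsigma\ip{g_t}{\varsigma u}=\ip{g_t}u$
 \EndIf
 \If{$t=\tau$} draw $\varsigma\in\{-1,1\}$ with mean $\clip(\beta Y_\tau)$
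 \EndIf
\EndFor
\State \Return $\widehat D=(d/\gamma)Wu$, where $W=\sum_{t\in I}Y_t$
\end{algorithmic}
\end{algorithm}

When~$\gamma=1$ the window is the whole block, so no division by zero occurs. All actions lie in~$\K$. There are at most three switches inside a block, and at most one at its start.

\paragraph{Regularizer and update.}
Let~$\mathcal N$ be the compact set of pairs~$(\theta,a)$ with~$a\in\K$ and~$h(\theta)=\ip\theta a=1$. For each~$\gamma\in\Gamma_B$, choose~$M_\gamma>0$ such that
\begin{equation}\label{up:M}
 |x-a|^2\le M_\gamma\bigl(\gamma+1-\ip\theta x\bigr)
 \qquad\text{for all }x\in\K,\ (\theta,a)\in\mathcal N\,.
\end{equation}
Lemma~\ref{lem:caps} supplies these numbers. With~$z_+=\max\{z,0\}$, define
\begin{equation}\label{up:psi}
 f_\gamma(x)=\max_{(\theta,a)\in\mathcal N}\Bigl\{|x-a|^2+M_\gamma\bigl(\ip\theta x-1+2\gamma\bigr)\Bigr\},
 \qquad
 \psi(x)=\sum_{\gamma\in\Gamma_B}\frac{f_\gamma(x)_+}\gamma\,.
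\end{equation}
The depth of a point~$x\in\K$ is
\begin{equation*}
 \dep(x)=1-\min\{r\ge0:x\in r\K\}=1-\max_{h(\theta)=1}\ip\theta x\,.
\end{equation*}
For~$x\in\K_B=(1-1/B)\K$, let~$\gamma(x)\in\Gamma_B$ be determined by~$\gamma(x)\le\dep(x)<2\gamma(x)$. In particular,~$x\in(1-\gamma(x))\K$.

\begin{algorithm}[H]
\caption{The learner on $\K$}\label{alg:main}
\begin{algorithmic}[1]
\State $y_1\gets0$, $\eta\gets2\beta/(d^2B)$
\For{$b=1,\ldots,Q$}
 \State Let $x_b$ maximize $\ip{y_b}x-\psi(x)/\eta$ over $\K_B$, and set $\gamma_b\gets\gamma(x_b)$
 \State $\widehat D_b\gets$ Algorithm~\ref{alg:block} with inputs $(\gamma_b,x_b)$
 \State $y_{b+1}\gets y_b+\widehat D_b$
\EndFor
\end{algorithmic}
\end{algorithm}

On the Euclidean ball we may take~$M_\gamma=2$, since~$\theta=a$ and~$|x-a|^2\le2-2\ip ax$. Then~$f_\gamma(x)=|x|^2-1+4\gamma$, and each update is a one-dimensional problem.

\subsection{Estimates within a block}
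Fix a block and condition on the history before it. Let~$D$ be the sum of its gain vectors.

\begin{lemma}[Gain of a block]\label{lem:block}
Algorithm~\ref{alg:block} satisfies~$\E\widehat D=D$ and
\begin{equation}\label{up:block}
 \E\sum_t\ip{g_t}{A_t}\ge\ip Dx+\frac{\beta\gamma}{2d^2B}\,\E|\widehat D|^2-2\,.
\end{equation}
\end{lemma}

\begin{proof}
Each round belongs to~$I$ with probability~$\gamma$, and~$d\,\E uu^\top$ is the identity. Hence~$\E\widehat D=D$.

The rounds outside~$I$ have expected total gain~$\ip Dx$. The rounds of~$I$ up to~$\tau$ have expected gain zero, because~$u$ is centered and independent of~$(I,\tau)$. Averaging over~$\varsigma$ and~$\tau$, the remaining rounds have expected gain
\begin{equation}\label{up:detour}
 \frac1m\,\E\sum_{s,t\in I,\ s<t}\clip(\beta Y_s)Y_t\,.
\end{equation}

By~\eqref{up:john},~$|Y_t|\le1$ and~$\E Y_t^2\le1/d$. If~$\beta=1$, truncation has no effect. Otherwise Hoeffding's inequality gives, for each fixed~$s$,
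\begin{equation*}
 \Pp\bigl(|\ip{g_s}u|>1/\beta\bigr)\le2e^{-d/(2\beta^2)}=\frac2{dT}\,.
\end{equation*}
Removing the truncation thus changes~\eqref{up:detour} by at most~$\frac1m\cdot\frac{m^2}2\cdot\frac{2\beta}{dT}\le1$. Without truncation,~\eqref{up:detour} equals
\begin{equation*}
 \frac\beta{2m}\,\E\Bigl[W^2-\sum_{t\in I}Y_t^2\Bigr]\ge\frac\beta{2m}\,\E W^2-\frac\beta{2d}\,.
\end{equation*}
Substituting~$W^2=\gamma^2|\widehat D|^2/d^2$ and~$m=\gamma B$ proves~\eqref{up:block}.
\end{proof}

\subsection{Bounds for the regularizer}
Let~$\Psi(y)=\max_{x\in\K_B}\{\ip yx-\psi(x)/\eta\}$. The next estimate holds for increments of any size.

\begin{lemma}[Range and stability]\label{lem:stability}
We have~$0\le\psi\le3\sum_{\gamma\in\Gamma_B}M_\gamma$ on~$\K$. If~$x$ attains the maximum defining~$\Psi(y)$, then for every~$z\in\R^d$,
\begin{equation}\label{up:stability}
 \Psi(y+z)\le\Psi(y)+\ip zx+\frac{\eta\gamma(x)}4|z|^2\,.
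\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{up:M},~$f_\gamma\le3\gamma M_\gamma$ on~$\K$. This gives the range.

Each function~$f_\gamma-|\cdot|^2$ is a maximum of affine functions and is therefore convex. In particular, all summands of~$\psi$ are convex. Now set~$\gamma=\gamma(x)$. Since~$\dep(x)<2\gamma$, some pair in~$\mathcal N$ has~$\ip\theta x-1+2\gamma>0$. Thus~$f_\gamma(x)>0$.

Let~$F=\ip y\cdot-\psi/\eta$, and let~$\widetilde F$ be obtained from~$F$ by replacing~$(f_\gamma)_+$ with~$f_\gamma$ for this one value of~$\gamma$. Then~$\widetilde F\ge F$, with equality in a neighborhood of~$x$, and~$\widetilde F+|\cdot|^2/(\eta\gamma)$ is concave. The point~$x$ is a local maximizer of~$\widetilde F$ on~$\K_B$, hence a global one. Strong concavity gives
\begin{equation*}
 F(x')\le\widetilde F(x')\le F(x)-\frac{|x'-x|^2}{\eta\gamma}\qquad(x'\in\K_B)\,.
\end{equation*}
Add~$\ip z{x'}$, use~$\ip z{x'-x}\le|x'-x|^2/(\eta\gamma)+\eta\gamma|z|^2/4$, and maximize over~$x'$.
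\end{proof}

To bound~$M_\gamma$ we need three properties of the modulus. They are standard for norms; part~(ii) goes back to Figiel~\cite{figiel}. We include proofs because~$h$ need not be symmetric. From~\eqref{eq:modulus},~$\rho$ is convex,~$\rho(0)=0$, and~$0\le\rho(s)\le s$. In particular,~$\rho(s)/s$ is nondecreasing.

\begin{lemma}[The modulus]\label{lem:modulus}
\leavevmode
\begin{enumerate}
\item[(i)] If~$0\le s\le1$, then~$\rho(s)\ge s^2/(5\nu^2)$.
\item[(ii)] If~$0<\eps\le1$ and~$s\ge\eps$, then~$\rho(s)/s^2\le20\nu^2\rho(\eps)/\eps^2$.
\item[(iii)] If~$(\theta,a)\in\mathcal N$,~$x\in\K$,~$\|v\|\le1$ and~$s>0$, then
$s|\ip v{x-a}|\le1-\ip\theta x+2\rho(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On a two-dimensional subspace~$E$, John's theorem gives a Euclidean norm with~$|g|_E/\sqrt2\le\|g\|\le|g|_E$. Let~$r$ be the minimum of~$h(g)/|g|_E$ over~$E\setminus\{0\}$, attained at~$\theta$ with~$h(\theta)=1$. Since~$\|g\|\le\nu h(g)$, we have~$r\ge1/(\sqrt2\nu)$. Choose~$v\in E$ orthogonal to~$\theta$ with~$|v|_E=1$. Then
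\begin{equation*}
 h(\theta\pm sv)\ge r|\theta\pm sv|_E=\sqrt{1+r^2s^2}\ge1+\frac{s^2}{5\nu^2}\,.
\end{equation*}

(ii) If~$s>1/4$, then~$\rho(s)/s^2\le4$, and the claim follows from~(i). Otherwise put~$t=\eps/2$ and~$k=\lceil s/t\rceil$. Then~$s\le kt\le1/2$ and~$k\le3s/\eps$. Take~$\theta,v$ as in~\eqref{eq:modulus} and set~$\phi(z)=h(\theta+zv)$. For~$|z|\le1/2$ we have~$\phi(z)\ge1/2$. Homogeneity and the monotonicity of~$\rho(s)/s$ give
\begin{equation*}
 \phi(z+t)+\phi(z-t)-2\phi(z)\le2\phi(z)\,\rho\bigl(t/\phi(z)\bigr)\le\rho(2t)=\rho(\eps)\,.
\end{equation*}
Sum this over~$z=jt$,~$|j|<k$, with weights~$k-|j|$. The result is~$\phi(kt)+\phi(-kt)-2\le k^2\rho(\eps)$. Hence~$\rho(s)\le\rho(kt)\le\frac92(s/\eps)^2\rho(\eps)$.

(iii) By~\eqref{eq:modulus},~$\ip{\theta+sv}x+\ip{\theta-sv}a\le2+2\rho(s)$. Rearrange, and repeat with~$-v$.
\end{proof}

\begin{lemma}[Size of caps]\label{lem:caps}
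If~$0<\eps\le1$ and~$\gamma\ge\rho(\eps)$, then~\eqref{up:M} holds with~$M_\gamma=180\nu^4d\,\rho(\eps)/\eps^2$.
\end{lemma}

\begin{proof}
Fix~$x\in\K$ and~$(\theta,a)\in\mathcal N$. By convexity and Lemma~\ref{lem:modulus}(i),~$\rho$ is strictly increasing and unbounded. So there is~$s\ge\eps$ with~$\rho(s)=\gamma+1-\ip\theta x$. Part~(iii) gives~$|\ip v{x-a}|\le3\rho(s)/s$ whenever~$\|v\|\le1$. By~\eqref{up:john},
\begin{equation*}
 |x-a|^2\le9\nu^2d\,\frac{\rho(s)}{s^2}\bigl(\gamma+1-\ip\theta x\bigr)\,.
\end{equation*}
Now apply part~(ii).
\end{proof}

\subsection{Proof of the regret bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Apply~\eqref{up:stability} with~$y=y_b$ and~$z=\widehat D_b$. The coefficient of~$|\widehat D_b|^2$ is~$\eta\gamma_b/4=\beta\gamma_b/(2d^2B)$, the same as in~\eqref{up:block}. Thus the expected increase of~$\Psi$ in a block is at most the expected gain in that block plus two. Since~$\Psi(0)\le0$,
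\begin{equation*}
 \E\Psi(y_{Q+1})\le\E\sum_{t=1}^T\ip{g_t}{A_t}+2Q\,.
\end{equation*}
Let~$a_\star$ be a best fixed action. Evaluate the maximum defining~$\Psi(y_{Q+1})$ at~$(1-1/B)a_\star$, and use~$\E y_{Q+1}=\sum_tg_t$. This gives
\begin{equation*}
 \E\Psi(y_{Q+1})\ge h\Bigl(\sum_tg_t\Bigr)-\frac TB-\frac3\eta\sum_{\gamma\in\Gamma_B}M_\gamma\,.
\end{equation*}
There are at most~$4Q$ switches. Therefore
\begin{equation}\label{up:master}
 R_T(\mathcal A,g)+S_T(\mathcal A,g)\le\frac{3d^2B}{2\beta}\sum_{\gamma\in\Gamma_B}M_\gamma+7\left\lceil\frac TB\right\rceil\,.
\end{equation}

Let~$\eps$ attain~$G_T$ and set~$\Lambda=d^{3/2}\sqrt{\log(2T)}\ge1$. If~$\Lambda\rho(\eps)>1$, always play the origin, at cost at most~$T\le\Lambda G_T$. Otherwise let~$B$ be the largest power of two not exceeding~$\min\{T,1/(\Lambda\rho(\eps))\}$. Every~$\gamma\in\Gamma_B$ is at least~$\rho(\eps)$, so Lemma~\ref{lem:caps} bounds the first term of~\eqref{up:master} by
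\begin{equation*}
 C\Lambda^2B\,\frac{\rho(\eps)}{\eps^2}\le\frac{C\Lambda}{\eps^2}\,.
\end{equation*}
The second term is at most~$28(1+\Lambda T\rho(\eps))$. Since~$G_T\ge1$, this proves the upper bound in~\eqref{eq:main}. Part~(a) is a special case.

For~(b), let implied constants depend on~$\K$. For each~$\gamma$, apply Lemma~\ref{lem:caps} with~$\eps$ a small multiple of~$\gamma^{1/q}$. This gives~$M_\gamma=O(\gamma^{1-2/q})$. As~$q<2$, the sum over~$\Gamma_B$ is geometric, and~\eqref{up:master} is~$O(B^{2/q}+T/B)$. Take~$B$ of order~$T^{q/(2+q)}$.

For~(c), apply~\eqref{eq:gan} to the vertices~$a$ of~$\K$, with losses~$(1-\ip{g_t}a)/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ball}]
Playing the origin costs at most~$T$. Next put~$\lambda=\log(dT)$. With~$M_\gamma=2$ and~$\beta\ge\sqrt{d/(2\lambda)}$, the bound~\eqref{up:master} is at most~$C((d\lambda)^{3/2}B+T/B)$. If~$\sqrt T\ge(d\lambda)^{3/4}$, take the largest power of two~$B\le\sqrt T/(d\lambda)^{3/4}$ to obtain~$C(d\lambda)^{3/4}\sqrt T$. Otherwise~$(d\lambda)^{3/4}\sqrt T$ already exceeds~$T$.

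It remains to obtain~$Cd^{1/3}T^{2/3}$ when~$T\ge d$. Run Algorithm~\ref{alg:main} with~$\psi(x)=|x|^2$, with~$\gamma_b=1/B$ in every block, and with~$\eta=2/(B\sqrt{dQ})$. Each window is a single round, so~$\E|\widehat D_b|^2\le dB^2$. Strong convexity gives~\eqref{up:stability} with coefficient~$\eta/4$. Discard the nonnegative second-moment term in~\eqref{up:block}. The argument for~\eqref{up:master} then bounds the cost by
\begin{equation*}
 \frac1\eta+\frac{\eta QdB^2}4+7Q=B\sqrt{dQ}+7Q\,.
\end{equation*}
Take the largest power of two~$B\le(T/d)^{1/3}$.
\end{proof}

\subsection{Adversaries with bounded memory}
An adversary with memory~$k\ge1$ fixes functions~$F_t:\K^{k+1}\to[-2,2]$ with~$F_t(a,\ldots,a)=\ip{g_t}a$ and~$\|g_t\|\le1$. Off the diagonal they are arbitrary. The learner gains and observes only~$F_t(A_{t-k},\ldots,A_t)$, where~$A_s=A_1$ for~$s<1$. Its \emph{policy regret}~\cite{adt} is~$h(\sum_tg_t)$ minus its expected total gain.

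\begin{corollary}\label{cor:memory}
The minimax policy regret against memory~$k$ satisfies all bounds in Theorems~\ref{thm:main} and~\ref{thm:ball}, with the upper bounds multiplied by~$Ck$.
\end{corollary}

\begin{proof}
The choice~$F_t=\ip{g_t}{A_t}-\ind_{\{A_t\ne A_{t-1}\}}$ recovers switching costs, so the lower bounds carry over. For the upper bounds, hold each action for~$k$ rounds and average the gains. This reduces the problem to memory one, at the price of a factor~$k$.

For memory one, reserve an extra round before each block and leave its gain vector out of the estimates. In Algorithm~\ref{alg:block}, play~$u$ also in the round preceding~$I$. The reserved round, the additional play of~$u$, and the rounds with a switch change the regret by at most a constant per block. Every~$Y_t$ with~$t\in I$ is still observed, except possibly~$Y_{\tau+1}$.

If~$m=1$, nothing is missing. Otherwise let~$\tau^+$ be the cyclic successor of~$\tau$ in~$I$, and replace~$W$ by~$W'=\frac m{m-1}\sum_{t\in I\setminus\{\tau^+\}}Y_t$. Given~$I$ and~$u$, this has mean~$W$ and variance at most~$\frac4m\sum_{t\in I}Y_t^2$. The estimate remains unbiased, and~$\frac\beta{2m}\E W'^2\le\frac\beta{2m}\E W^2+1$. Thus Lemma~\ref{lem:block} holds with a larger additive constant, and the preceding proofs apply.
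\end{proof}

\section{The lower bounds}\label{sec:lower}
We give distributions over gain sequences under which every deterministic learner has large expected cost. The bounds for randomized learners follow by conditioning on their randomness. Throughout this section,~$S$ is the realized number of switches.

\subsection{The gain experiments}
Let~$J=\lceil\log_2T\rceil$, and define
\begin{equation}\label{low:weights}
 s_j=2^{-j/3},\qquad w_j=\frac{\rho(s_j)}{s_j}\quad(0\le j<J),\qquad w_J=1,\qquad L=\sum_{j=0}^Jw_j\,.
\end{equation}
Then~$0<w_j\le1$ and~$1\le L\le J+1$. Set~$\sigma^2=1/(1280\nu^2)$ and~$\sigma_j^2=\sigma^2w_j/L$. For each dyadic interval~$I\subseteq\{1,\ldots,2^J\}$, draw an independent standard normal~$\xi_I$. With~$I_j(t)$ the dyadic interval of length~$2^j$ containing~$t$, put
\begin{equation}\label{low:walk}
 W_t=\sum_{j=0}^J\sigma_j\,\xi_{I_j(t)}\qquad(1\le t\le T)\,.
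\end{equation}
Each~$W_t$ has variance~$\sigma^2$. The covariance matrix~$\Sigma$ of~$W$ is invertible because~$\sigma_0>0$. The weights give less variance to long scales when~$\K$ is curved. On such a body, a learner with small regret cannot stay far from the best action for long.

Fix~$0<\eps\le1/4$. Let~$\theta,v$ attain~$\rho(\eps)$ in~\eqref{eq:modulus}, and choose~$a_0\in\K$ with~$\ip\theta{a_0}=1$. Independently of~$W$, draw a uniform sign~$\chi$ and independent variables~$\zeta_t$ with density~$f(z)=\cos^2(\pi z/2)$ on~$[-1,1]$. Set~$\delta=2e^{\sigma^2/2}\eps\le4\eps$ and
\begin{equation}\label{low:gains}
 \widetilde g_t=(2+\sin W_t)\,\theta+(\chi\delta\cos W_t+\zeta_t)\,v,
 \qquad g_t=\frac{\widetilde g_t}{5\nu}\,.
\end{equation}
Since~$\|\theta\|\le\nu$, we always have~$\|g_t\|\le1$. Since~$\E\cos W_t=e^{-\sigma^2/2}$, we also have
\begin{equation}\label{low:mean}
 \E[\widetilde g_t\mid\chi]=2(\theta+\chi\eps v)\,.
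\end{equation}

Fix a deterministic learner. Write~$\Delta(a)=1-\ip\theta a\ge0$ and~$\Delta_t=\Delta(A_t)$, and let
\begin{equation*}
 N=1+S+\sum_{t=1}^T\Delta_t\,.
\end{equation*}
Let~$\mathsf d$ be the total variation distance between the laws of~$(A_t)_{t\le T}$ given~$\chi=1$ and given~$\chi=-1$.

\begin{lemma}[Information]\label{lem:information}
We have~$\mathsf d^2\le C\eps^2L^2\,\E N$.
\end{lemma}

\begin{proof}
\emph{Phase shifts.}
Call~$a\in\K$ \emph{near} if~$\Delta(a)\le1/2$, and \emph{far} otherwise. With~$\alpha=\ip\theta a$ and~$\omega=\ip va$, define~$\varphi(a)=\arctan(\delta\omega/\alpha)$ for near actions and~$\varphi(a)=0$ for far ones. For a near action,
\begin{equation}\label{low:phase}
 \ip{\widetilde g_t}a=2\alpha+\sqrt{\alpha^2+\delta^2\omega^2}\,\sin\bigl(W_t+\chi\varphi(a)\bigr)+\omega\zeta_t\,.
\end{equation}
Put~$\varphi_t=\varphi(A_t)$, and define the raw observations
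\begin{equation*}
 U_t=W_t+\chi\varphi_t,\qquad Z_t=\zeta_t+\chi\delta\cos W_t\,\ind_{\{A_t\text{ is far}\}}\,.
\end{equation*}
For a far action,~$\ip{\widetilde g_t}{A_t}=\alpha(2+\sin U_t)+\omega Z_t$. Together with~\eqref{low:phase}, this shows that the feedback is a function of~$(A_t,U_t,Z_t)$ that does not depend on~$\chi$. Hence~$A_t$ is the same function of the earlier raw observations under both signs. If~$P_\chi$ is the law of all raw observations given~$\chi$, then~$\mathsf d\le\TV(P_1,P_{-1})$.

\emph{Divergence.}
Write~$\Sigma^{-1}=\Pi^\top\Pi$ with~$\Pi$ lower triangular. The coordinates of~$\Pi W$ are independent standard normals, and~$(\Pi W)_t$ is independent of~$W_1,\ldots,W_{t-1}$. Under~$P_\chi$, given the earlier raw observations,~$(\Pi U)_t$ is therefore normal with mean~$\chi(\Pi\varphi)_t$ and variance one. Given also~$U_t$, the variable~$Z_t$ has density~$f$ in a near round and density~$f_\chi=f(\cdot-\chi\delta\cos U_t)$ in a far round.

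Define a reference law~$P_0$ with the same rule for the actions. Under it,~$(\Pi U)_t$ is conditionally standard normal, and~$Z_t$ has density~$f$ in near rounds and~$\bar f=(f_1+f_{-1})/2$ in far rounds. Bounding relative entropy by the chi-square divergence gives
\begin{equation*}
 \KL(f_\chi\Vert\bar f)\le\int\frac{(f_1-f_{-1})^2}{2(f_1+f_{-1})}
 \le\int\bigl(\sqrt{f_1}-\sqrt{f_{-1}}\bigr)^2
 \le4\delta^2\int\bigl((\sqrt f)'\bigr)^2=\pi^2\delta^2\,.
\end{equation*}
There are at most~$2\sum_t\Delta_t$ far rounds. By the chain rule,
\begin{equation}\label{low:kl}
 \KL(P_\chi\Vert P_0)\le\E\Bigl[\tfrac12\varphi^\top\Sigma^{-1}\varphi+2\pi^2\delta^2N\Bigm|\chi\Bigr]\,.
\end{equation}

\emph{Size of the phase.}
Put~$\omega_0=\ip v{a_0}\in[-1,1]$. For a near action,
\begin{equation*}
 |\varphi(a)-\varphi(a_0)|\le\delta\,\frac{|\omega-\omega_0+\omega_0\Delta(a)|}\alpha
 \le2\delta\bigl(|\omega-\omega_0|+\Delta(a)\bigr)\,.
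\end{equation*}
The final bound also holds for a far action, because then the left side is at most~$\delta$. In both cases~$|\varphi(a)|\le2\delta$. For~$0<s\le1$, Lemma~\ref{lem:modulus}(iii) now gives
$|\varphi(a)-\varphi(a_0)|\le4\delta\min\{1,(\rho(s)+\Delta(a))/s\}$.
Since~$\min\{1,x+y\}^2\le2x^2+2y$ for~$x,y\ge0$,
\begin{equation}\label{low:phase-size}
 |\varphi(a)-\varphi(a_0)|^2\le32\delta^2\Bigl(w_j^2+\frac{\Delta(a)}{s_j}\Bigr)\qquad(0\le j<J)\,.
\end{equation}

\emph{Decomposition over scales.}
Fix a realized action sequence, and extend it to~$2^J$ rounds by playing~$a_0$. This adds at most one switch and does not change~$\sum_t\Delta_t$. In each dyadic interval~$I$, choose a round~$t(I)$ minimizing~$\Delta_t$. Set~$z_I=\varphi_{t(I)}$ if~$I$ is the root, and~$z_I=\varphi_{t(I)}-\varphi_{t(I')}$ if~$I$ has parent~$I'$. Telescoping gives~$\varphi_t=\sum_{j=0}^Jz_{I_j(t)}$.

Write~\eqref{low:walk} as~$W=F\xi$, so that~$\Sigma=FF^\top$. Then~$\varphi=Fz'$, where~$z'_I=z_I/\sigma_j$ for~$|I|=2^j$. As~$F^\top(FF^\top)^{-1}F$ is an orthogonal projection,
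\begin{equation}\label{low:energy}
 \varphi^\top\Sigma^{-1}\varphi\le\sum_{j=0}^J\frac1{\sigma_j^2}\sum_{|I|=2^j}z_I^2\,.
\end{equation}
Let~$j<J$. We have~$z_I=0$ unless the action changes within~$I'$, so at most~$2(S+1)$ terms at this level are nonzero. Also~$\Delta_{t(I')}\le\Delta_{t(I)}\le2^{-j}\sum_{t\in I}\Delta_t$. By~\eqref{low:phase-size} and the identity~$2^{-j}/s_j=s_j^2$,
\begin{equation*}
 \sum_{|I|=2^j}z_I^2\le128\delta^2\Bigl(2(S+1)w_j^2+s_j^2\sum_t\Delta_t\Bigr)\le C\eps^2w_j^2N\,.
\end{equation*}
The last step uses~$s_j\le5\nu^2w_j$, from Lemma~\ref{lem:modulus}(i). The final bound also holds at the root, where~$w_J=1$. Substituting in~\eqref{low:energy} yields
\begin{equation*}
 \varphi^\top\Sigma^{-1}\varphi\le C\eps^2N\,\frac L{\sigma^2}\sum_{j=0}^Jw_j\le C\eps^2L^2N\,.
\end{equation*}
The triangle inequality and Pinsker's inequality give~$\TV(P_1,P_{-1})^2\le\sum_{\chi=\pm1}\KL(P_\chi\Vert P_0)$. With~\eqref{low:kl}, this proves the lemma.
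\end{proof}

\subsection{From information to regret}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By~\eqref{low:mean} and Jensen's inequality conditional on~$\chi$,
\begin{equation}\label{low:comparator}
 \E\,h\Bigl(\sum_t\widetilde g_t\Bigr)\ge2T(1+\rho(\eps)),\qquad \E\ip{\widetilde g_t}{a_0}=2\,.
\end{equation}
Put~$r=\rho(2\delta)$. Lemma~\ref{lem:modulus}(ii) gives~$r\le\rho(8\eps)\le\rho(\eps)/\sigma^2$. Let~$e_t$ be the truncation of~$\delta\ip v{A_t-a_0}$ to~$[-r,r]$. By Lemma~\ref{lem:modulus}(iii) with~$s=2\delta$, truncation changes this number by at most~$\Delta_t/2$. The noise~$\zeta_t$ is centered and independent of~$A_t$, and~$2+\sin W_t\ge1$. Therefore
\begin{equation*}
 \E\ip{\widetilde g_t}{A_t-a_0}\le-\tfrac12\E\Delta_t+\E[\chi e_t\cos W_t]\,.
\end{equation*}
Since~$e_t$ is a function of~$A_t$, we have~$\E[\chi e_t]\le r\mathsf d$. Also~$\E|1-\cos W_t|\le\sigma^2/2$. Using~$\mathsf d\le\sigma^2/2+\mathsf d^2/(2\sigma^2)$, we obtain
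\begin{equation*}
 \E[\chi e_t\cos W_t]\le r\Bigl(\frac{\sigma^2}2+\mathsf d\Bigr)\le\rho(\eps)\Bigl(1+\frac{\mathsf d^2}{2\sigma^4}\Bigr)\,.
\end{equation*}
Sum over~$t$, and apply~\eqref{low:comparator} and Lemma~\ref{lem:information}. For a constant~$C_1\ge8$ depending only on~$\nu$,
\begin{align*}
 5\nu\,\E\bigl[R_T(\mathcal A,g)+S_T(\mathcal A,g)\bigr]
 &\ge T\rho(\eps)+\tfrac12(\E N-1)-C_1T\rho(\eps)\eps^2L^2\,\E N\\
 &=T\rho(\eps)\bigl(1-C_1\eps^2L^2\bigr)+(\E N-1)\Bigl(\tfrac12-C_1T\rho(\eps)\eps^2L^2\Bigr)\,.
\end{align*}

By continuity, choose~$\eps$ with~$C_1\eps^2L^2(1+T\rho(\eps))=1/2$. Then~$\eps L\le1/4$, so this value is admissible, and the right side is at least~$T\rho(\eps)/2$. We also have~$\V_T(\K)\ge1/2$: take~$g_1$ to be a vector of norm one with a random sign, and all later gain vectors zero. Consequently,
\begin{equation}\label{low:master}
 \V_T(\K)\ge c\bigl(1+T\rho(\eps)\bigr)\ge c\Bigl(T\rho(\eps)+\frac1{\eps^2L^2}\Bigr)\,.
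\end{equation}
Evaluate the minimum defining~$G_T$ at~$\eps\sqrt L\le1$. Lemma~\ref{lem:modulus}(ii) gives
\begin{equation*}
 G_T\le CL\Bigl(T\rho(\eps)+\frac1{\eps^2L^2}\Bigr)\,.
\end{equation*}
Since~$L\le J+1\le C\log(2T)$, this proves the lower bound in~\eqref{eq:main}.

In cases~(a) and~(b),~$\rho(s)=\Theta(s^q)$ on~$(0,1]$ for some~$1<q\le2$, by Lemma~\ref{lem:modulus}(i). The weights~$w_j$,~$j<J$, decay geometrically, so~$L$ is bounded independently of~$T$. Then~\eqref{low:master} is~$\Omega(T\eps^q+\eps^{-2})=\Omega(T^{2/(2+q)})$.

In case~(c), apply Lemma~\ref{lem:modulus}(iii) to two distinct points of a facet. It gives~$\rho(s)=\Omega(s)$. Then~\eqref{low:master} is~$\Omega(T\eps+(\eps\log T)^{-2})=\Omega((T/\log T)^{2/3})$.
\end{proof}

\subsection{The dimension on the Euclidean ball}
A few observations of a random unit vector allow a gain of only about~$1/\sqrt d$ per round. The adversary can therefore keep its noise fixed for about~$\sqrt d$ rounds before exploiting it is worth a switch. This reduces the number of independent samples by a factor~$\sqrt d$.

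\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ball}]
Divide time into~$n=\lceil T/\lfloor\sqrt d\rfloor\rceil$ epochs of length at most~$\sqrt d$. For a small universal constant~$c_0$, now set
\begin{equation*}
 \sigma=\frac{c_0}{\sqrt{\log(dT)}}\le1,\qquad
 \eps=\frac12\min\Bigl\{1,\ (d/T)^{1/3},\ \sqrt{d/n}\Bigr\}\,.
\end{equation*}
Since~$n\le1+2T/\sqrt d$ and~$d\ge2$, we have~$\eps T\ge H_{T,d}/4$. Draw independent standard normal vectors~$\mu,\xi_1,\ldots,\xi_n\in\R^d$. Throughout epoch~$e$, use
\begin{equation*}
 g_t=\frac\sigma{\sqrt d}(\eps\mu+\xi_e)\,.
\end{equation*}
We impose~$|g_t|\le1$ at the end. Until then, extend the learner arbitrarily to all real observations.

\emph{Queries.}
Within each epoch, apply Gram--Schmidt to the actions as they are played. Whenever this produces a new unit vector~$q_i$, reveal~$\eps\ip\mu{q_i}+Z_i$, where~$Z_i=\ip{\xi_e}{q_i}$. These numbers determine the feedback, and there are at most~$\min\{T,n+S\}$ of them. Each~$q_i$ is determined by the earlier answers and is orthogonal to the earlier queries of its epoch. Hence~$Z_i$ is standard normal given~$\mu$ and the earlier answers.

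\emph{Gain from the signal.}
Given all answers,~$\mu$ is Gaussian with covariance
\begin{equation*}
 \Sigma_\mu=\Bigl(\mathrm{Id}+\eps^2\sum_iq_iq_i^\top\Bigr)^{-1}\succeq\mathrm{Id}-\eps^2\sum_iq_iq_i^\top\,.
\end{equation*}
Its conditional mean~$\bar\mu$ thus satisfies~$\E|\bar\mu|^2=d-\E\tr\Sigma_\mu\le\eps^2(n+\E S)$. Every~$A_t$ is a function of the answers, so
\begin{equation}\label{low:signal}
 \frac{\E\ip\mu{A_t}}{\sqrt d}\le\frac{\E|\bar\mu|}{\sqrt d}
 \le\sqrt{\frac{\eps^2(n+\E S)}d}\le\frac14+\frac{\eps^2(n+\E S)}d\,.
\end{equation}
For the comparator, Jensen's inequality and~$\E|\mu|\ge\sqrt{2d/\pi}$ give~$\E|\sum_tg_t|\ge\frac34\sigma\eps T$.

\emph{Gain from the noise.}
Let~$a_e$ be the first action of epoch~$e$, and let~$S_e$ count the switches within that epoch. Then~$\E\ip{\xi_e}{a_e}=0$. Put~$Z_*=\max_i|Z_i|$, with~$Z_*=0$ if there are no queries. The actions of the epoch lie in the span of at most~$1+S_e$ of its queries, and all equal~$a_e$ when~$S_e=0$. Hence
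\begin{equation*}
 \frac\sigma{\sqrt d}\sum_{t\text{ in epoch }e}\ip{\xi_e}{A_t-a_e}
 \le2\sigma Z_*\sqrt{1+S_e}\,\ind_{\{S_e\ge1\}}\le3\sigma Z_*S_e\,.
\end{equation*}
For~$z>0$ we have~$\E[Z_*\ind_{\{Z_*>z\}}]\le Te^{-z^2/2}$. Taking~$z=1/(6\sigma)$ and using~$S\le T$, the expected total gain from the noise is at most
\begin{equation*}
 \tfrac12\E S+r_1,\qquad r_1=3\sigma T^2e^{-1/(72\sigma^2)}\,.
\end{equation*}
Combining this with~\eqref{low:signal}, the expected sum of regret and switches is at least
\begin{equation*}
 \sigma\eps T\Bigl(\frac12-\frac{\eps^2n}d\Bigr)+\E S\Bigl(\frac12-\frac{\sigma\eps^3T}d\Bigr)-r_1
 \ge\frac{\sigma\eps T}4-r_1\ge\frac{\sigma H_{T,d}}{16}-r_1\,.
\end{equation*}

\emph{Bounded gains.}
If some~$|g_t|>1$, replace the entire sequence by zero. This event requires a coordinate of some~$\eps\mu+\xi_e$ to exceed~$1/\sigma$ in absolute value, so its probability is at most~$2dTe^{-1/(4\sigma^2)}$. The original cost is at most~$T+2\sum_t|g_t|$, which has $L^2$ norm at most~$4T$. The cost on the zero sequence is nonnegative. By Cauchy--Schwarz, the replacement lowers the expected cost by at most
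\begin{equation*}
 r_2=4T\sqrt{2dT}\,e^{-1/(8\sigma^2)}\,.
\end{equation*}
Since~$e^{-1/\sigma^2}=(dT)^{-1/c_0^2}$ and~$dT\ge2$, a sufficiently small~$c_0$ ensures~$r_1+r_2\le\sigma/32$ for all~$d$ and~$T$. As~$H_{T,d}\ge1$, we conclude that~$\V_T(B_2^d)\ge\sigma H_{T,d}/32$.
\end{proof}

\end{document}
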